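\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tg}{\tilde\gamma(\mathrm dt,\mathrm dy)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Constrained monotone mean--variance investment-reinsurance
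with random coefficients: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Shi and Xu's theorem on
monotone mean--variance investment-reinsurance under the Cram\'er--Lundberg
model. The assumptions are theirs: bounded claims, a bounded deterministic
interest rate, bounded random market coefficients with uniformly nondegenerate
volatility, and a closed convex cone constraint. The theorem expresses a saddle
point and the optimal value through a backward stochastic differential equation
(BSDE) with jumps. We show by the product rule that this BSDE restates the
first-order conditions for projecting a constant onto the cone of terminal
gains. Read in one direction, this fact solves the BSDE without approximation or
comparison theorems. Read in the other, it gives the saddle point, uniqueness
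for the BSDE, and the agreement with the classical mean--variance problem.
\end{abstract}

\section{Introduction}

The mean--variance (MV) criterion may prefer a smaller payoff to a larger one.
Maccheroni et al.~\cite{MMRT} remove this defect by introducing the monotone
mean--variance (MMV) criterion. In continuous time, the MMV problem is solved by
Trybu{\l}a and Zawisza~\cite{TZ} in a factor model, by Shen and Zou~\cite{SZ}
under cone constraints, and by Hu, Shi and Xu~\cite{HSX} under cone constraints
with random coefficients. Each time the answer is the MV strategy. Strub and
Li~\cite{SL} and Du and Strub~\cite{DuS} trace this to the continuity of prices.

With jumps, the two criteria can disagree. \v Cern\'y~\cite{Ce} and Li, Liang and
Pang~\cite{LLP} characterize their agreement in unconstrained semimartingale
markets by the sign of the variance-optimal density. \v Cern\'y, Ruf and
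Schweizer~\cite{CRS} solve the MMV problem for independent returns, and Li, Guo
and Tian~\cite{LGT} treat the Cram\'er--Lundberg model with deterministic
coefficients.

Shi and Xu~\cite{SX1} add random coefficients and cone constraints to the latter
model. They assume bounded claims and coefficients, uniformly nondegenerate
volatility and a deterministic interest rate. Their main
result~\cite[Theorem 4.3]{SX1} gives a saddle point and the value in terms of a
backward stochastic differential equation (BSDE) with jumps. The proof has two
parts. The solvability of the BSDE comes from the companion paper~\cite{SX2},
which uses truncation, a comparison theorem and a strong convergence argument for
existence, and a logarithmic transformation and a BMO change of measure for
uniqueness. The saddle point is then verified by separate drift computations for
admissibility and for each of the two inequalities. Chen, Hua and Luo~\cite{CHL}
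follow a similar verification scheme for a random interest rate without
portfolio constraints.

We replace both parts by one algebraic equivalence, Lemma~\ref{lem:key}, and
two elementary energy estimates. For existence, we project the constant $1$ onto
the cone of terminal gains. If $D$ is the residual process, then
$Y_t=D_t/\E[D_T\mid\cF_t]$ solves the BSDE. Conversely, given a solution, one
saddle inequality is the first-order condition of the projection, and the other
is a completion of squares at the terminal time. Uniqueness for the BSDE follows
from these two inequalities. The agreement with the MV problem follows from a
variance identity, without the Lagrange duality and the second Riccati equation
used in~\cite{SX1}. No result of~\cite{SX1,SX2} is used. We also keep the optimal
strategy fixed while the measure varies, whereas in Claim~3 of the proof
in~\cite{SX1} the strategy is recomputed from the competing density.

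Several ingredients are borrowed. The BSDE, the candidate, the identity
\eqref{identity} and the martingale in \eqref{Yrep} appear in~\cite{SX1}; see
also~\cite{HSX}. The closest work in method is that of Czichowsky and
Schweizer~\cite{CS}. They start from the same projection and derive, by dynamic
programming, coupled BSDEs for cone-constrained MV problems in semimartingale
markets. Our $1/Y$ is an opportunity process in their sense and in that of
\v Cern\'y and Kallsen~\cite{CK}. Solving a Riccati equation by a quotient of
adjoint and state processes is classical; see Tang~\cite{Ta}. The proof that
$D>0$ adapts the argument of Delbaen and Schachermayer~\cite{DS} for continuous
prices to one-sided jumps. The terminal-time comparison of MV and MMV is a cone
version of the duality argument in~\cite{LLP}; see also~\cite{Ce,MMRT}. Our
contribution is to combine these ideas, through Lemma~\ref{lem:key}, into a short
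proof of the whole theorem.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:cand} proves the
equivalence. Section~\ref{sec:main} solves the BSDE and the MMV problem.
Section~\ref{sec:MV} treats the MV problem, and Section~\ref{sec:end} comments on
the assumptions.

\section{Problem formulation}\label{sec:model}

Fix $T>0$. A complete probability space $(\Omega,\cF,\PP)$ carries an
$n$-dimensional Brownian motion $W$ and an independent Poisson random measure
$\gamma$ on $[0,T]\times\R_+$ with compensator $\lambda\nu(\mathrm dy)\dd t$. Here
$\lambda>0$ is the claim intensity, and the claim size distribution $\nu$ has
bounded support and positive mean. Let $\tilde\gamma$ be the compensated measure,
$\mathbb F=(\cF_t)$ the augmented filtration of $(W,\gamma)$, and
$\E_t=\E[\,\cdot\mid\cF_t]$. A prime denotes transposition, and
\[
\av{\varphi}:=\int_{\R_+}\varphi(y)\,\lambda\nu(\mathrm dy).
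\]
A predictable process $u$ is \emph{pathwise square integrable} if
$\int_0^T|u|^2\dd t<\infty$ a.s., and belongs to $\LF$ if this integral has finite
mean. For a predictable function $\psi_t(y)$, replace $|u|^2$ by $\av{\psi^2}$.

An \emph{It\^o process} with coefficients $(g,Z,V)$ is a process of the form
\[
\mathrm dY=g\dd t+Z'\dd W+\int_{\R_+}V(y)\,\tg,
\]
where $g,Z,V$ are predictable and $\int_0^T(|g|+|Z|^2+\av{|V|})\dd t<\infty$ a.s.
The coefficients are unique, and $g$ is called the drift. Relations between
coefficients hold $\mathrm dt\otimes\mathrm d\PP$-a.e.\ or
$\mathrm dt\otimes\mathrm d\PP\otimes\nu$-a.e., and in them $Y$ stands for the left
limit $Y_-$. The letter $c$ denotes a positive constant that may change between
formulas.

Besides It\^o's formula and Doob's inequality, we use three standard facts.
\begin{itemize}
\item[(F1)] Every square integrable $\mathbb F$-martingale is an It\^o process with
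$g=0$ and $Z,V\in\LF$; see~\cite[Theorem III.4.34]{JS}.
\item[(F2)] A predictable condition on $(t,\omega,y)$ holds
$\mathrm dt\otimes\mathrm d\PP\otimes\nu$-a.e.\ if and only if it holds a.s.\ at every
atom of $\gamma$. This follows from the definition of the compensator.
\item[(F3)] Let $\mathcal C$ be a closed convex cone in a Hilbert space. Every $z$
has a unique nearest point $p=\proj_{\mathcal C}(z)$ in $\mathcal C$. It is
characterized by $p\in\mathcal C$ and $(z-p,w)\leq0=(z-p,p)$ for all
$w\in\mathcal C$.
\end{itemize}

\subsection{The wealth and gain processes}

The interest rate $r$ is bounded and deterministic. The excess return
$\mu\in\R^m$ and the volatility $\sigma\in\R^{m\times n}$ are bounded and
predictable, and $\sigma\sigma'\geq\delta I_m$ for a constant $\delta>0$. Hence
$\phi:=\sigma'(\sigma\sigma')^{-1}\mu$ is bounded. A strategy $u=(\pi,q)$ consists
of the amounts $\pi$ held in the stocks and the retention level $q$. Given a
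closed convex cone $\Pi\subseteq\R^m$, the admissible strategies are
\[
\cU:=\{u\in\LF\mid u\in K\},\qquad K:=\Pi\times\R_+ .
\]
With a constant $b>0$ determined by the reinsurance premium, the wealth $X^u$
solves
\[
\mathrm dX=(rX+\pi'\sigma\phi+bq)\dd t+\pi'\sigma\dd W-q\int_{\R_+}y\,\tg,
\qquad X_0=x.
\]
As in~\cite{SX1}, a further constant drift has been normalized to zero, since it
only adds the same constant to every terminal wealth.

For pathwise square integrable $u$, define the gain process by $G^u_0=0$ and
\[
\mathrm dG^u=(\pi'\sigma\phi+bq)\dd t+\pi'\sigma\dd W-q\int_{\R_+}y\,\tg .
\]
It is linear in $u$. With $h_t:=e^{\int_t^Tr_s\dd s}$, we have for $u\in\LF$
\begin{equation}\label{gain}
hX^u=xh_0+G^{hu},\qquad
\E\Bigl[\sup_{t\leq T}|G^u_t|^2\Bigr]\leq c\,\E\int_0^T|u|^2\dd t,
\end{equation}
by the product rule and Doob's inequality. The next estimate is a converse of a
familiar kind; compare the admissibility argument in~\cite{HZ}.

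\begin{lemma}\label{lem:energy}
There are constants $\varepsilon>0$ and $C\geq1$ with the following property.
Let $u$ be pathwise square integrable, $z\in\R$ and $D=z-G^u$. If
$\E[\sup_tD_t^2]<\infty$, then
\[
D_t^2+\varepsilon\,\E_t\int_t^T|u|^2\dd s\leq C\,\E_t[D_T^2],\qquad t\in[0,T].
\]
\end{lemma}

\begin{proof}
Let $2\varepsilon=\min\{\delta,\av{y^2}\}$. By Young's inequality, the drift of
$D^2$ satisfies
\[
|\sigma'\pi|^2+q^2\av{y^2}-2D(\pi'\sigma\phi+bq)\geq\varepsilon|u|^2-cD^2,
\]
where $c$ depends only on the model. Thus
$e^{ct}D_t^2-\varepsilon\int_0^t|u|^2\dd s$ is a local submartingale. Remove the
localization by dominated convergence in the first term and monotone convergence
in the second. This gives the claim with $C=e^{cT}$.
\end{proof}

\subsection{A family of densities}

For pathwise square integrable $(\eta,\psi)$, with $\eta\in\R^n$ and $\psi>-1$,
let $\Lambda=\Lambda^{\eta,\psi}$ be the stochastic exponential
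\[
\mathrm d\Lambda=\Lambda_-\Bigl(\eta'\dd W+\int_{\R_+}\psi(y)\,\tg\Bigr),
\qquad\Lambda_0=1.
\]
It is a local martingale, and $\Lambda,\Lambda_->0$. The class $\cA$ of~\cite{SX1}
consists of the pairs $(\eta,\psi)$ such that $\E[(\Lambda^{\eta,\psi}_T)^2]<\infty$
and, for some constants $\epsilon,c>0$,
\begin{equation}\label{BMO}
-1+\epsilon\leq\psi\leq c,\qquad
\E_\tau\int_\tau^T|\eta|^2\dd t\leq c\quad\text{for all stopping times }\tau\leq T.
\end{equation}
By~\eqref{BMO}, $\Lambda^{\eta,\psi}$ is the exponential of a BMO martingale with
jumps bounded below by a constant greater than $-1$. Such an exponential is a
martingale (Kazamaki~\cite{Ka}), so
$\mathrm d\PP^{\eta,\psi}=\Lambda^{\eta,\psi}_T\dd\PP$ defines a probability measure.
We need this criterion only to state the problem.

To a pair $(\eta,\psi)$ we attach the $\R^{m+1}$-valued process
\begin{equation}\label{kappa}
\kappa:=\bigl(\sigma(\phi+\eta),\;b-\av{y\psi}\bigr).
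\end{equation}

\begin{lemma}\label{lem:price}
Let $u,\eta,\psi$ be pathwise square integrable, $\psi>-1$ and
$\Lambda=\Lambda^{\eta,\psi}$. Then $\Lambda G^u-\int_0^\cdot\Lambda_-u'\kappa\dd t$
is a local martingale. If moreover $u\in\LF$ and $\Lambda$ is a square integrable
martingale, then
\[
\E[\Lambda_TG^u_T]=\E\int_0^T\Lambda_-u'\kappa\dd t .
\]
\end{lemma}

\begin{proof}
By the product rule, $\Lambda G^u$ has drift
$\Lambda_-(\pi'\sigma\phi+bq+\pi'\sigma\eta-q\av{y\psi})=\Lambda_-u'\kappa$. Under
the additional assumptions, $\sup_t|\Lambda_tG_t^u|$ is integrable. Also
$\Lambda_-\kappa\in\LF$, because
$\E\int_0^T\Lambda_-^2(|\eta|^2+\av{\psi^2})\dd t=\E[\Lambda_T^2]-1$. So the local
martingale has an integrable supremum and is a martingale.
\end{proof}

\subsection{The MMV problem}

Fix a risk aversion $\theta>0$. The problem is
\begin{equation}\label{MMV}
\sup_{u\in\cU}\ \inf_{(\eta,\psi)\in\cA}
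\E^{\PP^{\eta,\psi}}\Bigl[X^u_T+\frac1{2\theta}(\Lambda^{\eta,\psi}_T-1)\Bigr].
\end{equation}
Its objective equals $J(u,\Lambda_T^{\eta,\psi})$, where
\[
J(u,L):=\E[LX^u_T]+\frac1{2\theta}\bigl(\E[L^2]-1\bigr)
\qquad\text{for }L\in L^2(\cF_T)\text{ with }\E[L]=1.
\]

\section{Optimal candidate: a derivation by the product rule}\label{sec:cand}

We consider It\^o processes $Y$, with coefficients $(g,Z,V)$, such that
\begin{equation}\label{bounds}
Y\text{ and }Y_-+V\text{ lie between two positive constants.}
\end{equation}
For such a process, put
\[
A:=\av{\frac{y^2}{Y+V}},\qquad B:=b+\av{\frac{Vy}{Y+V}},
\]
and note that $A$, $1/A$ and $B$ are bounded. The BSDE of~\cite{SX1} is
\begin{equation}\label{BSDE}
\mathrm dY=F\dd t+Z'\dd W+\int_{\R_+}V(y)\,\tg,\qquad Y_T=1,
\end{equation}
where
\[
F:=\frac1Y\inf_{\pi\in\Pi}\Bigl[|\sigma'\pi|^2-2\pi'\sigma(Y\phi-Z)\Bigr]
+\frac{|Z|^2}{Y}-\frac{(B^+)^2}{A}+\av{\frac{V^2}{Y+V}} .
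\]
The candidate is built from
\begin{align}
\xi&=\proj_{\sigma'\Pi}(Y\phi-Z), & \rho&=\frac{B^+}{A},\label{xirho}\\
\eta&=-\frac{Z+\xi}{Y}, & \psi&=\frac{\rho y-V}{Y+V}.\label{etapsi}
\end{align}
The cone $\sigma'\Pi$ is closed because $\sigma'$ is injective. The projection
depends continuously on $(\sigma,Y\phi-Z)$, so these processes are predictable.

The following lemma contains all the algebra of the proof.

\begin{lemma}\label{lem:key}
Let $Y$ be an It\^o process with coefficients $(g,Z,V)$ satisfying \eqref{bounds}.
Let $v=(\beta,\rho)\in K$, $\eta$ and $\psi>-1$ be pathwise square integrable. Put
$\xi=\sigma'\beta$ and $\Lambda=\Lambda^{\eta,\psi}$, and define $\kappa$ by
\eqref{kappa}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $g=F$, and \eqref{xirho} and \eqref{etapsi} hold.
\item[\rm(ii)] We have
\begin{gather}
Y\Lambda=Y_0-G^{\Lambda_-v},\label{product}\\
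w'\kappa\leq0=v'\kappa\quad\text{for all }w\in K.\label{compl}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
The two sides of \eqref{product} start at $Y_0$ and have differentials
\begin{align*}
&\Lambda_-\Bigl[(g+Z'\eta+\av{V\psi})\dd t+(Z+Y\eta)'\dd W
+\int_{\R_+}\bigl(V+(Y+V)\psi\bigr)\,\tg\Bigr],\\
&\Lambda_-\Bigl[-(\xi'\phi+b\rho)\dd t-\xi'\dd W+\int_{\R_+}\rho y\,\tg\Bigr].
\end{align*}
Hence \eqref{product} is equivalent to \eqref{etapsi} together with
\[
g=g_*:=-Z'\eta-\av{V\psi}-\xi'\phi-b\rho .
\]
Under \eqref{etapsi}, we have for $w=(\pi,q)$
\[
w'\kappa=\frac1Y(\sigma'\pi)'(Y\phi-Z-\xi)+q(B-A\rho).
\]
So (F3), applied to the cones $\sigma'\Pi$ and $\R_+$, shows that \eqref{compl} is
then equivalent to \eqref{xirho}.

Thus each of (i) and (ii) implies \eqref{xirho}, \eqref{etapsi} and \eqref{compl},
and it remains to check that these three give $F=g_*$. The infimum in $F$ is
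attained at $\pi=\beta$, and $-(B^+)^2/A=A\rho^2-2B\rho$. Therefore
\begin{align*}
F&=\frac{|Z+\xi|^2}{Y}-2\xi'\phi+\av{\frac{(\rho y-V)^2}{Y+V}}-2b\rho\\
&=-\eta'(Z+\xi)-2\xi'\phi+\av{\psi(\rho y-V)}-2b\rho
=g_*-v'\kappa=g_* .\qedhere
\end{align*}
\end{proof}

\section{Solving the BSDE \eqref{BSDE} and the problem \eqref{MMV}}\label{sec:main}

\begin{definition}
A uniformly positive solution to \eqref{BSDE} is a triple $(Y,Z,V)$ that satisfies
\eqref{bounds} and \eqref{BSDE}, with $Z\in\LF$.
\end{definition}

This is the solution class of~\cite{SX1}. The condition $Z\in\LF$ is in fact
automatic.

\begin{lemma}\label{lem:BMO}
If an It\^o process satisfies \eqref{bounds} and \eqref{BSDE}, then there is a
constant $c$ such that $\E_\tau\int_\tau^T|Z|^2\dd t\leq c$ for all stopping times
$\tau\leq T$.
\end{lemma}

\begin{proof}
The infimum in $F$ is at least $-|Y\phi-Z|^2$, so
$F\geq2\phi'Z-Y|\phi|^2-B^2/A\geq-c(1+|Z|)$. Hence the bounded process $Y^2$ has
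drift $2YF+|Z|^2+\av{V^2}\geq\frac12|Z|^2-c$. Integrate from $\tau$ to $T$,
localize, and take conditional expectations.
\end{proof}

\begin{lemma}\label{lem:exist}
The BSDE \eqref{BSDE} has a uniformly positive solution.
\end{lemma}

\begin{proof}
\textbf{Step 1: projection.}
By \eqref{gain} and Lemma~\ref{lem:energy}, the linear map $u\mapsto G^u_T$ from
$\LF$ to $L^2(\cF_T)$ is bounded and bounded below. So $\{G^u_T\mid u\in\cU\}$ is a
closed convex cone. Let $G_T^{u^*}$, with $u^*=(\pi^*,q^*)\in\cU$, be the projection
of the constant $1$ onto it. Define the c\`adl\`ag processes
\[
D:=1-G^{u^*},\qquad M_t:=\E_t[D_T].
\]
By (F3),
\begin{equation}\label{FOC}
\E[D_TG_T^u]\leq0=\E[D_TG_T^{u^*}],\qquad u\in\cU .
\end{equation}
For $H\in\cF_t$, both $u=u^*\one_{(t,T]\times H}$ and $u^*-u$ belong to $\cU$. Hence
equality holds for this $u$, that is, $\E[\one_HD_T(D_t-D_T)]=0$. It follows that
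\[
D_tM_t=\E_t[D_T^2],
\]
so $DM$ is a martingale. Jensen's inequality gives $M^2\leq DM$, and
Lemma~\ref{lem:energy} gives $D^2\leq CDM$. By right-continuity, these hold a.s.\
for all $t$ at once. Consequently
\begin{equation}\label{ratio}
D/C\leq M\leq D\qquad\text{wherever }D>0 .
\end{equation}

\textbf{Step 2: positivity.}
For integers $j\geq2$, let
\[
\tau_j:=\inf\{t\mid D_t\leq1/j\}\wedge T,\qquad H_j:=\{\tau_j<T\}.
\]
The events $H_j$ decrease to an event $H_\infty$. Since $D_0=1$ and the jumps $q^*y$
of $D$ are nonnegative, $D_{\tau_j}=1/j$ on $H_j$. Optional sampling and
\eqref{ratio} give
\[
\E[D_T^2\one_{H_j}]=\E[D_{\tau_j}M_{\tau_j}\one_{H_j}]\leq j^{-2}.
\]
In particular $D_T=0$ a.s.\ on $H_\infty$. By \eqref{ratio} and the Cauchy--Schwarz
inequality,
\[
\frac{\PP(H_\infty)}{Cj}\leq\E[M_{\tau_j}\one_{H_j}]
=\E[D_T\one_{H_j\setminus H_\infty}]
\leq\frac{\PP(H_j\setminus H_\infty)^{1/2}}{j}.
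\]
Multiplying by $j$ and letting $j\to\infty$ yields $\PP(H_\infty)=0$. Outside $H_j$
we have $D>1/j$ on $[0,T)$ and $D_T\geq D_{T-}\geq1/j$. Thus almost every path of
$D$ is positive and bounded away from zero. By \eqref{ratio}, the same holds
for $M$.

\textbf{Step 3: the equation.}
Set
\[
Y:=D/M,\qquad\Lambda:=M/M_0,\qquad v:=u^*/M_- .
\]
Then $1\leq Y\leq C$, $Y_T=1$, and $v$ is $K$-valued and pathwise square integrable.
By (F1) and Step~2, $\Lambda=\Lambda^{\eta,\psi}$ for some pathwise square
integrable $(\eta,\psi)$, and $\psi>-1$ by (F2). At an atom $(t,y)$ of $\gamma$, the
process $Y$ jumps by
\[
V_t(y):=\frac{D_{t-}+q_t^*y}{M_{t-}(1+\psi_t(y))}-Y_{t-},
\]
so $1\leq Y_-+V\leq C$ by (F2). Apply It\^o's formula to $D/M$ between the finitely
many atoms, and compensate these bounded jumps. This shows that $Y$ is an It\^o
process, with coefficients $(g,Z,V)$ say, satisfying \eqref{bounds}.

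We check condition (ii) of Lemma~\ref{lem:key}. The identity \eqref{product} is
$D=1-G^{u^*}$ divided by $M_0$. By Lemma~\ref{lem:price}, \eqref{FOC} reads
\[
\E\int_0^T\Lambda_-u'\kappa\dd t\leq0=\E\int_0^T\Lambda_-(u^*)'\kappa\dd t,
\qquad u\in\cU .
\]
Take $u=w\one_{\{w'\kappa>0\}}$ with $w$ in a countable dense subset of $K$. This
shows that, a.e., $w'\kappa\leq0$ for all $w\in K$. The equality then forces
$(u^*)'\kappa=0$, so \eqref{compl} holds. Now Lemma~\ref{lem:key} gives $g=F$, and
Lemma~\ref{lem:BMO} gives $Z\in\LF$.
\end{proof}

We come to the main theorem. We prove it for any uniformly positive solution and
deduce afterwards that there is only one.

\begin{theorem}[Shi and Xu]\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, let $(Y,Z,V)$ be a uniformly
positive solution to \eqref{BSDE}. Define $(\xi,\rho)$ by \eqref{xirho}, let
$(\hat\eta,\hat\psi)$ be the pair in \eqref{etapsi}, and put
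$\hat\Lambda=\Lambda^{\hat\eta,\hat\psi}$ and
\[
\hat u=(\hat\pi,\hat q):=\frac{\hat\Lambda_-}{\theta h}\,v,\qquad
v:=\bigl((\sigma\sigma')^{-1}\sigma\xi,\;\rho\bigr).
\]
Then $\hat u\in\cU$ and $(\hat\eta,\hat\psi)\in\cA$ form a saddle point of
\eqref{MMV}:
\[
J(u,\hat\Lambda_T)\leq J(\hat u,\hat\Lambda_T)\leq J(\hat u,\Lambda_T^{\eta,\psi})
\qquad\text{for all }u\in\cU,\ (\eta,\psi)\in\cA .
\]
The value of \eqref{MMV} is $R_0:=xh_0+\frac1{2\theta}(Y_0-1)$.
\end{theorem}

\begin{proof}
The theorem is a consequence of three claims.

\medskip\noindent
\textbf{Claim 1.} $(\hat\eta,\hat\psi)\in\cA$, $\E[\hat\Lambda_T^2]=Y_0$ and
$\hat u\in\cU$.

Since $\xi\in\sigma'\Pi$, the process $v$ is $K$-valued, and its first component
$\beta$ satisfies $\sigma'\beta=\xi$. Since $|\xi|\leq|Y\phi-Z|$ and $\rho$ is bounded,
$|v|+|\hat\eta|\leq c(1+|Z|)$. As the claim sizes are bounded and nonnegative,
\[
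1+\hat\psi=\frac{Y+\rho y}{Y+V}
\]
lies between two positive constants. With Lemma~\ref{lem:BMO}, this gives
\eqref{BMO}.

Let $\kappa$ correspond to $(\hat\eta,\hat\psi)$. Lemma~\ref{lem:key} gives
\eqref{compl} and $Y\hat\Lambda=Y_0-G^{\theta h\hat u}$. By \eqref{gain}, whose first
identity needs only pathwise square integrability, this means
\begin{equation}\label{identity}
\theta hX^{\hat u}+Y\hat\Lambda=\theta xh_0+Y_0 .
\end{equation}
Because $\hat u'\kappa=0$, Lemma~\ref{lem:price} shows that
\[
Y\hat\Lambda^2=Y_0\hat\Lambda-\hat\Lambda G^{\theta h\hat u}
\]
is a local martingale. Let $(\tau_j)$ localize both it and $\hat\Lambda$. Then
$\E[\hat\Lambda_{\tau_j}^2]\leq c\,\E[Y_{\tau_j}\hat\Lambda_{\tau_j}^2]=cY_0$, so
$\E[\sup_t\hat\Lambda_t^2]<\infty$ by Doob's inequality and monotone convergence.
Hence $(\hat\eta,\hat\psi)\in\cA$, and both $\hat\Lambda$ and $Y\hat\Lambda^2$ are
martingales. In particular
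\begin{equation}\label{Yrep}
Y_t\hat\Lambda_t^2=\E_t[\hat\Lambda_T^2],\qquad Y_0=\E[\hat\Lambda_T^2].
\end{equation}
Finally, Lemma~\ref{lem:energy} with $D=Y\hat\Lambda$ gives $\theta h\hat u\in\LF$,
so $\hat u\in\cU$.

\medskip\noindent
\textbf{Claim 2.} $J(u,\hat\Lambda_T)\leq R_0$ for every $u\in\cU$.

By \eqref{gain}, \eqref{Yrep}, Lemma~\ref{lem:price} and \eqref{compl},
\[
J(u,\hat\Lambda_T)-R_0=\E[\hat\Lambda_TG_T^{hu}]
=\E\int_0^T\hat\Lambda_-h\,u'\kappa\dd t\leq0 .
\]

\medskip\noindent
\textbf{Claim 3.} $J(\hat u,L)=R_0+\frac1{2\theta}\E[(L-\hat\Lambda_T)^2]$ for every
$L\in L^2(\cF_T)$ with $\E[L]=1$.

At time $T$, \eqref{identity} reads $X_T^{\hat u}=xh_0+(Y_0-\hat\Lambda_T)/\theta$.
Therefore
\[
J(\hat u,L)=R_0+\frac1{2\theta}\bigl(Y_0-2\E[L\hat\Lambda_T]+\E[L^2]\bigr),
\]
and it remains to substitute $Y_0=\E[\hat\Lambda_T^2]$.
\end{proof}

\begin{corollary}\label{cor:unique}
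The uniformly positive solution to \eqref{BSDE} is unique.
\end{corollary}

\begin{proof}
Mark the objects attached to two solutions by the superscripts $(1)$ and $(2)$.
Claim~3 for the first and Claim~2 for the second give
\[
R_0^{(1)}+\frac1{2\theta}\E\bigl[(\hat\Lambda_T^{(2)}-\hat\Lambda_T^{(1)})^2\bigr]
=J(\hat u^{(1)},\hat\Lambda_T^{(2)})\leq R_0^{(2)} .
\]
Adding the symmetric inequality gives $\hat\Lambda_T^{(1)}=\hat\Lambda_T^{(2)}$, so the
two density martingales coincide. By \eqref{Yrep}, $Y^{(1)}=Y^{(2)}$, and $Y$
determines $(Z,V)$.
\end{proof}

\section{Comparison with the classical MV problem}\label{sec:MV}

The MV problem with the same risk aversion is
\begin{equation}\label{MV}
\sup_{u\in\cU}\Bigl\{\E[X_T^u]-\frac\theta2\Var(X_T^u)\Bigr\}.
\end{equation}
The following recovers the comparison made in~\cite[Section 5]{SX1}.

\begin{theorem}\label{thm:MV}
In the setting of Theorem~\ref{thm:main}, the problem \eqref{MV} has value $R_0$,
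and $\hat u$ is its unique optimal strategy. In feedback form,
\begin{equation}\label{feedback}
\hat u_t=\Bigl(\frac{\hat\zeta}{h_t}-X^{\hat u}_{t-}\Bigr)\frac{v_t}{Y_{t-}},
\qquad\hat\zeta:=xh_0+\frac{Y_0}{\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Expanding the variance on the right shows that, for every $u\in\cU$,
\[
\E[X_T^u]-\frac\theta2\Var(X_T^u)
=J(u,\hat\Lambda_T)-\frac1{2\theta}\Var(\theta X_T^u+\hat\Lambda_T).
\]
This is at most $R_0$ by Claim~2. It equals $R_0$ for $u=\hat u$, by Claim~3 and
\eqref{identity}. If $u$ is also optimal, the last variance vanishes, so
$X_T^u-X_T^{\hat u}$ is constant. The constant is zero because the two objective
values agree. Lemma~\ref{lem:energy}, applied to $h(u-\hat u)$, then gives
$u=\hat u$. Solving \eqref{identity} for $\hat\Lambda$ yields \eqref{feedback}.
\end{proof}

In~\cite{SX1} the MV solution is written in the variables
\[
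(P_2,\Delta_2,\Gamma_2)
=\Bigl(\frac{h^2}{Y},\;-\frac{h^2Z}{Y^2},\;\frac{h^2}{Y+V}-\frac{h^2}{Y}\Bigr).
\]
Substitution gives the form stated there, namely $Y_0=h_0^2/P_{2,0}$ and
\[
\frac vY=\biggl((\sigma\sigma')^{-1}\sigma
\proj_{\sigma'\Pi}\Bigl(\phi+\frac{\Delta_2}{P_2}\Bigr),\;
\frac{(P_2b-\av{\Gamma_2y})^+}{\av{(P_2+\Gamma_2)y^2}}\biggr).
\]

\section{Concluding remarks}\label{sec:end}

Under the assumptions of~\cite{SX1}, we have derived existence and uniqueness
for \eqref{BSDE}, the saddle point and value of \eqref{MMV}, and the solution of
\eqref{MV} from the equivalence in Lemma~\ref{lem:key}.

Beyond ensuring $\av{y^2}<\infty$, the boundedness of the claims was used only for
the upper bound on $\hat\psi$ that the class $\cA$ requires. Hence
Lemma~\ref{lem:exist}, Corollary~\ref{cor:unique} and Theorem~\ref{thm:MV} hold,
with the same proofs, for nonnegative claims with $0<\av{y^2}<\infty$. So does
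Theorem~\ref{thm:main}, provided that $\cA$ is replaced by the class of all square
integrable probability densities. The sign of the jumps plays a larger role: it
keeps $D$ from jumping across zero in Lemma~\ref{lem:exist}, and it gives
$\hat\psi>-1$ in Theorem~\ref{thm:main}. If the wealth can also jump upwards, the
MV and MMV solutions may differ; see~\cite{CRS,LLP}.

\end{document}
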